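# FO-Complete Program Verification for Guarded Classical Separation Logic and Quantified Frame Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A verifier is FO-complete if it eventually proves everything that stays true when recursive definitions may denote arbitrary fixpoints. This guarantee is known for heap logics that have no magic wand and whose predicates have unique heaplets. We prove it for a logic that combines frame logic, with quantifiers over locations and data, and a guarded fragment of classical separation logic. The fragment has negation, magic wands and predicates with many heaplets, and its connectives range over all finite and infinite heaps. The guarantee applies to Hoare triples, interpreted over all models of a recursively enumerable background theory. It covers calls to procedures whose preconditions are syntactically tight or written in frame logic. Under the usual finite-heap, least-fixpoint semantics, the fragment is as expressive as unrestricted separation logic. We also show that FO-completeness becomes impossible if we drop the guard on separating conjunctions, the guard on wands, or the restriction on preconditions.

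## 1 Introduction

Specifications of heap-manipulating programs rely on recursive definitions, and under least-fixpoint semantics their validity is not recursively enumerable (r.e.). Every sound verifier therefore fails on some correct programs. We can still ask for a semantic description of the programs on which it must succeed.

***The notion of FO-completeness.*** Murali, Balakrishnan, Councilman and Madhusudan [1] proposed such a description. Allow infinite heaps, any model of the background theory, and any solution of the recursive equations. A sound verifier is *FO-complete* if it proves everything that holds in all these models. They obtained this guarantee for a frame logic (FL) and for a separation logic that translates into it. Their result has four limitations.

- Formulas must have unique heaplets, which requires changing the classical meaning of disjunction and of *true*.
- There is no magic wand.
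- Quantifiers have the form ∃y: y = f(x), definitions take only locations as parameters, and no function maps data to locations.
- The guarantee concerns verification conditions (VCs). Completeness of VC generation is a separate theorem, for call-free blocks under least-fixpoint semantics [1, Theorem 5.5]. Under fixpoint semantics, even a program that leaves the heap unchanged can have an unprovable VC (Proposition 5.4).

Elad, Murali and Shoham [2] prove completeness for a further class of entailments, again without the wand and for predicates with determined heaplets. Both works see the second-order quantifiers in the classical connectives as an obstacle. This raises the following question.

> *Can program verification be FO-complete when separating conjunctions and magic wands quantify over all heaps, and heaplets are not unique?*

*Our main result (Theorem 5.3) is a positive answer for guarded assertions. For every r.e. background theory, we give a sound procedure that accepts a guarded Hoare triple exactly when it holds in all fixpoint models. The procedure makes only decidable quantifier-free queries.*

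***An FO-complete Separation Logic.*** We distinguish *tight* formulas, such as symbolic heaps, and *existential* formulas, which may also use *true* freely. A separating conjunction is guarded if one operand is tight or both are existential. A wand is guarded if its antecedent is tight. Guarded formulas are closed under Boolean connectives and first-order quantifiers. Preconditions of called procedures must be tight or be FL formulas.

It is known that completeness can be obtained by restricting the connectives to a chosen family of heaps, in the style of Henkin [3, 4]. We show that for guarded formulas this restriction changes nothing: every such Henkin model extends to a fixpoint model over *all* heaps (Theorem 4.4).

***An FO-complete Frame Logic.*** The logic also contains FL, with general quantifiers, data parameters and arbitrary background signatures. We give FL triples a fixpoint semantics, in which interpretations obey the frame property, and we prove completeness for it. On call-free blocks in the language shared with [1], our procedure proves strictly more triples than the VC rules of [1].

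***Limits.*** Dropping the guards makes validity undefinable even in second-order arithmetic (Theorem 2.1). On finite heaps with least fixpoints, however, the guards cost no expressive power (Proposition 4.3). Our results are theoretical, and we have not implemented the procedure.

## 2 Sources of Incompleteness under Fixpoint Semantics

We begin with the obstacles that remain after least fixpoints have been relaxed. Formal definitions follow in Sections 3 and 4, and the proofs are in Appendix A. A triple is *FO-valid* if it holds in every fixpoint model. Septraction, written −⊛, is the dual of the wand: φ −∗ ψ abbreviates ¬(φ −⊛ ¬ψ).

***Unguarded Heap Quantification.*** A single unguarded connective is enough to lose completeness.

**Theorem 2.1.** *Take the empty background theory and one pointer field. There are fixed tight definitions and a fixed guarded formula χ such that, for each family below, FO-validity is not definable in second-order arithmetic, and hence is not r.e. Here γ and γ′ range over guarded formulas.*

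1. *{γ} skip {true ∗ χ}.*
2. *{γ} skip {true −⊛ χ}.*
3. *{γ} skip {χ −⊛ true}.*
4. *{γ} g() {γ′}, where g has precondition true and postcondition ¬χ.*

***Least Supports.*** Unique heaplets do not by themselves give completeness. In FL, the equations for heaplets (supports) must be relaxed too, as they are in the procedure of [1].

**Proposition 2.2.** *Over Presburger arithmetic, validity of FL triples is not r.e. if truth values may be arbitrary fixpoints but supports must be least.*

***Non-Unique Heaplets.*** Theorem 2.4 of [1] asserts that wand-free classical separation logic with fixpoint definitions is incomplete. All formulas of that logic are existential in our sense, so the difference in semantics needs explaining.

For us, a predicate denotes any set of pairs (arguments, heap) that solves its equation. The proof in [1] uses an additional property: a list predicate that holds on a heap containing an infinite chain also holds on the chain alone. Arbitrary solutions lack this property. Consider

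  list(x) := (emp ∧ x = nil) ∨ ∃u. x ↦ u ∗ list(u).

One solution makes list(x) hold on the finite lists from x, and on the heaps that consist of an infinite chain from x and exactly one further cell. It fails on the bare chain. So that theorem concerns a narrower class of models. When all solutions are admitted, Theorem 5.3 shows that entailment in the same syntax is r.e.

## 3 Frame Logic and Modular Program Verification

### 3.1 Background Theories and Heaps

Fix a computable first-order signature Σ with finitely many sorts, including a sort Loc with a constant nil. Fix an r.e. Σ-theory T. Fix also finitely many *fields*, each with a sort and a closed default term.

Let M be a model of T. A *record* assigns to each field a value of its sort. A *heap* is a finite or infinite partial function from the non-nil locations of M to records. We write ⊎ for the union of heaps with disjoint domains, and h|X for restriction.

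The value h.f(ℓ) is the f-component of h(ℓ), or the default if ℓ ∉ dom h. We write h =_X h′ if h.f(ℓ) = h′.f(ℓ) for all fields f and all ℓ ∈ X. Stores, which give values to variables, are left implicit where possible.

### 3.2 Frame Logic with General Quantification

***Syntax.*** We follow [5]. Terms t are built from variables, Σ-functions and fields. Formulas are

  α ::= t = t | R(t̄) | I(t̄) | t ∈ Sp(α) | ¬α | α ∧ α | ite(δ: α, α) | ∃y: δ. α.

Here R ∈ Σ, y has any sort of Σ, and δ is a *test*: a formula without Sp or defined symbols I. There are finitely many definitions I(x̄) := ρ_I, in which defined symbols occur only positively or inside Sp. Parameters may have any sort of Σ.

Conditional terms and comparisons of Boolean combinations of supports are abbreviations. A constant set of locations can be modelled by a unary relation. As in [1], recursive functions are modelled by predicates.

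***Semantics.*** An *atom* is an expression a = I(ū) with ū in M, and ρ_a is its body with the parameters bound to ū. At a heap h, a formula *reads* a set rd_h(α) of locations and *uses* a set use_h(α) of atoms, as follows.

- The formulas t = t′, R(t̄) and I(t̄) read the value of each term to which they apply a field. The last one uses the atom it denotes, and the others use nothing.
- The formula t ∈ Sp(α) reads and uses what t = t and α do. Negations and conjunctions read and use what their operands do.
- The formula ite(δ: α, β) reads and uses what δ and the selected branch do.
- The formula ∃y: δ. α reads and uses what δ does for all values of y, and what α does for the values satisfying δ.

A *valuation* v assigns to each atom a pair v(a), consisting of a truth value and a set S_v(a) of locations. The *support* of α under (h, v) is

  rd_h(α) ∪ ⋃ { S_v(b) : b ∈ use_h(α) }.

Truth is defined as in first-order logic, with ∃y: δ. α read as ∃y. δ ∧ α. We say that v *solves* h if each v(a) is the truth value and support of ρ_a under (h, v).

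**Lemma 3.1.** *Suppose h =_X h′, where X = rd_h(α). Then α reads the same locations and uses the same atoms at h and h′. If v and v′ agree on these atoms, then α has the same truth value and support under (h, v) and (h′, v′).*

*Proof.* Use induction on terms and then on formulas. The terms that are evaluated have equal values at h and h′. Tests use no atoms, so they select the same branches and the same values of quantified variables. ∎

**Definition 3.2 (Local Interpretation).** A *local interpretation* on a set 𝓗 of heaps gives each h ∈ 𝓗 a valuation v_h that solves h, subject to the following condition, in which S_h abbreviates S_{v_h}:

  if h =_X h′ for X = S_h(a), then v_h(a) = v_{h′}(a).

This condition is the frame property. Imposing it makes more triples valid, so it strengthens the completeness guarantee.

The *least* interpretation takes the least supports and then the least truth values. It is local, as in the frame theorem of [5]. Indeed, the least support of a contains everything read by the bodies of the atoms reachable from a through uses. By Lemma 3.1, these atoms form the same closed system of equations at h and at h′.

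Write Sp_h(α) for the support under (h, v_h). We turn α into an assertion ⟨α⟩ about heaplets: h ⊨ ⟨α⟩ means that α is true at h and Sp_h(α) = dom h. For h₀ ⊆ h in 𝓗,

  h₀ ⊨ ⟨α⟩ iff α is true at h and Sp_h(α) = dom h₀.  (1)

To see this, note that h and h₀ agree on dom h₀. If either support equals dom h₀, then locality and Lemma 3.1 give α the same truth value and support at both heaps.

### 3.3 Program Verification

With e a Σ-term and η a quantifier-free Σ-formula, commands are

  c ::= x := e | x := y.f | y.f := e | alloc(x) | free(x) | assume(η) | r̄ := g(ē) | c; c | if η then c else c.

We write skip for assume(true). Accessing or freeing an unallocated location *faults*. Allocation picks any unallocated non-nil location and stores the default record there. Loops can be written as recursive procedures.

A procedure g has a contract pre_g(x̄, z̄), post_g(x̄, ȳ, z̄), with inputs x̄, outputs ȳ and logical variables z̄. Its body does not assign to x̄ or mention z̄.

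Calls are interpreted modularly, by the best local action of the contract [6]. Consider a call with argument values ū at a heap h. A *match* is a tuple (d̄, h₀, h₁) with h = h₀ ⊎ h₁ and h₀ ⊨ pre_g(ū, d̄). The call faults if there is no match. Otherwise it may return any values w̄ and heap h′ such that, for every match (d̄, h₀, h₁),

  h′ = h₀′ ⊎ h₁ for some h₀′ ⊨ post_g(ū, w̄, d̄).

**Definition 3.3 (Hoare Triples).** A triple {φ} c {ψ} *holds* in a model if no run of c from a state satisfying φ faults or ends in a state violating ψ.

By (1), for FL assertions this requires the allocated set to equal the support, as in [1].

## 4 A Separation Logic with Classical Semantics

### 4.1 Syntax and Semantics

With π any first-order Σ-formula, assertions are

  φ ::= π | emp | e ↦ ē | P(ē) | ⟨α⟩ | ¬φ | φ ∧ φ | φ ∨ φ | ∃x. φ | φ ∗ φ | φ −⊛ φ.

The connectives ∀, → and −∗ are abbreviations. There are finitely many definitions P(x̄) := ρ_P, arranged in levels. A body may mention predicates of lower levels freely, predicates of its own level positively, and no others.

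Given a set 𝓗 of heaps, the semantics is the classical one. A formula π ignores the heap, so *true* holds everywhere. The formula emp describes the empty heap, and e ↦ ē describes a single cell. For the spatial connectives:

- h ⊨ φ ∗ ψ iff h = h₁ ⊎ h₂ for some h₁, h₂ ∈ 𝓗 with h₁ ⊨ φ and h₂ ⊨ ψ.
- h ⊨ φ −⊛ ψ iff h₂ = h ⊎ h₁ for some h₁, h₂ ∈ 𝓗 with h₁ ⊨ φ and h₂ ⊨ ψ.

**Definition 4.1 (Models).** A *Henkin model* N = (M, 𝓗, v, J) consists of the following.

1. A model M of T.
2. A set 𝓗 of heaps that contains the empty heap and all single cells. It is closed under ⊎ and under restriction to sets of locations that are first-order definable in N with parameters.
3. A local interpretation v on 𝓗.
4. For each P, a set J(P) of pairs (ū, h) with h ∈ 𝓗, which interprets P and satisfies (ū, h) ∈ J(P) iff h ⊨ ρ_P(ū).

We view N as a first-order structure with an extra sort 𝓗. It has symbols for ℓ ∈ dom h, for h.f(ℓ), for each J(P), and for the truth value and support membership of each I(ū) at h.

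A *fixpoint model* is a Henkin model in which 𝓗 is the set of **all** heaps over M. An *intended model* has least v and least J (level by level), and its 𝓗 is either all finite heaps or all heaps.

We write ⟦φ⟧^N for the set of heaps satisfying φ in N, under a given store.

### 4.2 The Guarded Fragment

Declare each predicate to be tight (Pᵗ), existential (Pᵉ) or general (Pᵍ). Let ∘ stand for either ∗ or −⊛. The *tight*, *existential* and *guarded* formulas are, respectively,

  θ ::= emp | e ↦ ē | Pᵗ(ē) | θ ∧ γ | θ ∨ θ | ∃x. θ | θ ∘ θ

  ε ::= θ | π | Pᵉ(ē) | ε ∧ ε | ε ∨ ε | ∃x. ε | ε ∘ ε

  γ ::= ε | Pᵍ(ē) | ⟨α⟩ | ¬γ | γ ∧ γ | γ ∨ γ | ∃x. γ | θ ∘ γ | γ ∘ θ | ⟨α⟩ ∗ γ.

**Definition 4.2 (Guarded Triples).** The definitions are *guarded* if the bodies of tight, existential and general predicates are tight, existential and guarded, respectively. A triple is *guarded* if its definitions, assertions and contracts are guarded, and the precondition of each called procedure is tight or has the form ⟨α⟩.

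Every triple annotated entirely in FL is guarded. Here are some other examples.

- The definition ls(x, y) := (emp ∧ x = y) ∨ ∃u. x ↦ u ∗ ls(u, y) is tight. Its heaplets are not unique, since ls(x, x) holds on the empty heap and on every cycle through x.
- The definition reach(x, y) := x = y ∨ ∃u. (x ↦ u ∗ true) ∧ reach(u, y) is existential.
- The traversal invariant list(y) ∗ (list(y) −∗ list(x)) is guarded.
- The non-vacuous wand (θ −⊛ θ′) ∧ (θ −∗ θ′) is tight. Such wands can be nested, joined by ∗, and passed to procedures.

Every pairing of the three classes under ∘ that the grammar omits includes one of the first three postconditions of Theorem 2.1, up to commutativity of ∗. So no such pairing can be added.

**Proposition 4.3.** *Any assertion and its definitions can be translated into a tight assertion with tight definitions that has the same meaning in every intended model with finite heaps.*

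*Proof.* Add fin := emp ∨ ∃x ȳ. x ↦ ȳ ∗ fin at a new lowest level, and declare all predicates P tight. In the assertion and in all bodies ρ_P, replace each subformula φ of the form π, ⟨α⟩ or ¬ψ by fin ∧ φ. The results are tight by induction. Since fin holds on every finite heap, the meanings of formulas and the least solutions are unchanged. ∎

This translation need not preserve FO-validity.

### 4.3 Extending Henkin Models to All Heaps

The next theorem is the main technical step.

**Theorem 4.4 (Extension).** *Suppose the definitions are guarded. For every Henkin model N = (M, 𝓗, v, J) there is a fixpoint model N⁺ over the same M such that, under every store:*

*(a) ⟦θ⟧^{N⁺} = ⟦θ⟧^N for every tight θ;*

*(b) ⟦γ⟧^{N⁺} ∩ 𝓗 = ⟦γ⟧^N for every guarded γ;*

*(c) if h₀ ⊆ h ∈ 𝓗 and h₀ ⊨ ⟨α⟩ in N⁺, then h₀ ∈ 𝓗.*

The proof is in Appendix B. Tight predicates are made false on all new heaps. Existential predicates can be forced to hold on new heaps, and a new way of splitting an old heap might then change an old truth value. We exclude this using maps into 𝓗 that preserve ⊎. For FL, the difficulty is to keep the frame property. We copy old values wherever that property requires it, and give the *greatest* support to atoms whose values these copies do not settle by well-founded recursion.

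## 5 Automating Program Verification for the Guarded Logic

We allow an r.e. set Λ of closed guarded formulas, called *lemmas*. A model satisfies Λ if its empty heap satisfies every lemma. For example, the lemma ∀x̄. θ −∗ γ says that θ entails γ. FO-validity is the case Λ = ∅.

### 5.1 Verification Condition Generation

We work in the first-order language of Henkin models. The relation h = h₁ ⊎ h₂ is definable from domains and fields. Following the semantic clauses, we compute first-order formulas for "α is true at h", for "ℓ ∈ Sp_h(α)" and for "h ⊨ φ". Each quantifier over heaps becomes a quantifier of sort 𝓗.

Let Ax consist of:

- the theory T;
- axioms saying that nil is never allocated, that unallocated locations have default fields, and that heaps with equal domains and fields are equal;
- conditions 2–4 of Definition 4.1, with one restriction axiom for each first-order formula;
- the statement that the empty heap satisfies λ, for each λ ∈ Λ.

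The set Ax is r.e. By the second item, the elements of the heap sort can be identified with heaps. So the models of Ax are, up to isomorphism, the Henkin models satisfying Λ.

Split a program into basic blocks by replacing each conditional with assume statements on its two branches. For each atomic command c, including calls, Section 3.3 gives first-order formulas Fault_c(σ) and Step_c(σ, σ′). Here σ consists of a heap variable and copies of the free variables of the triple. For a block c₁; …; cₙ, put Run_i = ⋀_{1≤j≤i} Step_{c_j}(σ_{j−1}, σ_j). Its condition is the universal closure of

  φ(σ₀) → [ ⋀_{0≤i<n} (Run_i → ¬Fault_{c_{i+1}}(σ_i)) ∧ (Run_n → ψ(σ_n)) ].

For a triple τ = {φ} c {ψ}, let VC(τ) be the conjunction of these conditions over the blocks of c.

**Lemma 5.1.** *A triple τ holds in a Henkin model N iff N ⊨ VC(τ).*

*Proof.* Writes, allocations and deallocations stay within 𝓗 by its closure properties, and calls range over 𝓗 by definition. Thus Run_i describes exactly the runs of the first i commands, and VC(τ) states Definition 3.3. ∎

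### 5.2 Validating Verification Conditions

The procedure Skolemizes Ax ∪ {¬VC(τ)}, adds a constant of each sort, and enumerates all ground instances. In round n it asks whether the first n instances are unsatisfiable in the quantifier-free theory of equality with uninterpreted symbols. If they are, it *accepts* τ.

Each query is decidable. By Herbrand's theorem, the procedure accepts τ iff Ax ⊨ VC(τ).

**Theorem 5.2 (Soundness).** *Let N be an intended model satisfying Λ. Every accepted triple holds in N, whether or not it is guarded. If {pre_g} body_g {post_g} is accepted for every procedure g, then in N all procedures are memory safe and partially correct for their contracts when calls are actually executed.*

The first claim follows from Lemma 5.1. The second is proved in Appendix C.

**Theorem 5.3 (FO-Completeness for Guarded Triples).** *Let T be an r.e. theory, Λ an r.e. set of guarded lemmas, and τ a guarded triple, possibly containing calls. The following are equivalent.*

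1. *τ holds in every fixpoint model satisfying Λ.*
2. *τ holds in every fixpoint model satisfying Λ whose background structure M is countable.*
3. *The procedure accepts τ.*

*Proof.* Clearly 1 implies 2. Fixpoint models are Henkin models, so 3 implies 1 by Lemma 5.1.

Suppose that 3 fails. Then Ax ∪ {¬VC(τ)} has a model, and by Löwenheim–Skolem it has a countable one, N. By Lemma 5.1, some run in N starts in a state satisfying the precondition and either faults or violates the postcondition. Take N⁺ from Theorem 4.4. It satisfies Λ by (b). We show that the same run refutes τ in N⁺.

All heaps of the run lie in 𝓗, so the precondition and postcondition keep their truth values by (b). Steps and faults of commands other than calls depend only on M and the state.

Consider a call at h ∈ 𝓗, and a match (d̄, h₀, h₁) in N⁺. We have h₀ ∈ 𝓗, by (a) if pre_g is tight and by (c) otherwise. Then h₁ = h|(dom h ∖ dom h₀) is also in 𝓗. Together with (b), this shows that the call has the same matches in N and N⁺. In particular, it faults in one model iff it faults in the other.

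If the call returns (w̄, h′) in N, then each match has a witness h₀′ ∈ 𝓗 satisfying post_g in N. By (b), it is also a witness in N⁺. So the same return is possible in N⁺, and 2 fails. ∎

***Inductive lemmas.*** The parameter Λ yields completeness for smaller classes of models. For a tight predicate P and a guarded formula γ(x̄), possibly with further parameters, take the universal closure of

  (∀x̄. ρ_P[P ∧ γ / P] −∗ γ) → (∀x̄. P(x̄) −∗ γ).

This lemma is guarded, since P ∧ γ is tight. It holds in every intended model: under its antecedent, shrinking P to P ∧ γ gives a pre-fixpoint of the definitions at the level of P. With all these lemmas in Λ, the procedure is still sound. On guarded triples it is complete for the fixpoint models that obey this induction principle.

### 5.3 Comparison on Frame Logic Triples

**Proposition 5.4.** *Consider call-free blocks whose FL annotations belong both to our language and to that of [1], over the same background theory. If the VCs generated in [1, Section 5], including those for memory safety, are valid under fixpoint semantics, then our procedure accepts the triple. The converse fails for*

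  {⟨α⟩} t := y.next; y.next := t {⟨α⟩}, where α = List(x) ∧ y ∈ Sp(List(x)).

The proof is in Appendix C. The VC of [1] creates a new copy of List at the write, and relates it to the old copy only where the support omits y.

## 6 Related Work

The closest work is [1], which introduced FO-completeness for heap logics. It builds on frame logic [5] and on the completeness of natural proofs [7]. An analogous result for functional programs appears in [8]. The VCs of [1] are designed for efficient instantiation and have been evaluated experimentally. We make no comparable claim about efficiency.

Elad, Murali and Shoham [2] study a weak separation logic with infinite heaps and arbitrary fixpoints. They prove completeness for its effectively determined-heap fragment, and they characterize fold/unfold reasoning for quantifier-free, theory-free entailments. They exclude the wand and assume that predicates have determined heaplets.

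De Boer, Hiep and de Gouw [4] show that separation logic over all heaps can express finiteness. They give a complete calculus for first-order definable heaps. There are also complete systems for an abstract semantics [9] and for a hybrid extension [10]. Our Henkin models follow this line of work, and Theorem 4.4 is what allows us to return from them to all heaps. Henkin semantics with induction was studied in [11].

The second-order strength of the wand on finite heaps is established in [12]. Guarding negations and wands by conjunction comes from Matheja, Pagel and Zuleger [13], who use it to decide a logic with restricted least-fixpoint definitions. The coding of subsets in Theorem 2.1 is a classical device from higher-order logic [14]. Our semantics of calls and its soundness argument follow [6, 15].

## 7 Conclusions

Over r.e. background theories, guarded triples admit FO-complete verification with classical connectives, magic wands, non-unique heaplets, general first-order quantifiers and procedure calls. Theorem 2.1 shows that the guards cannot simply be removed. The main remaining task is to find an efficient instantiation strategy for the heap sort that keeps this guarantee.

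## Appendix A. Details for Section 2

### A.1 Proof of Theorem 2.1

Take tight predicates U and E, and tight predicates for the graphs of zero, successor, addition and multiplication. Define each by P(x̄) := P(x̄). The guarded formula

  P̂(x̄) = (P(x̄) ∧ emp) ∗ true

does not depend on the heap, and a fixpoint model can make it denote any relation on locations. The formula al(x) = ∃y. x ↦ y ∗ true says that x is allocated.

Call a subset of Û *coded* if it equals {x : Û(x) ∧ Ê(x, z)} for some location z. Put

  χ = (∀x. al(x) → Û(x)) ∧ ¬∃z ∀x. (al(x) ↔ (Û(x) ∧ Ê(x, z))),

  all = ∀x. (al(x) ↔ Û(x)).

Both formulas are guarded, and h ⊨ χ iff dom h is an uncoded subset of Û.

Let ξ be a sentence of second-order arithmetic, in relational form with set variables. Let D be Dedekind's finite categorical axiomatization of arithmetic in this language. Translate D → ξ into a guarded formula ξ° as follows. Relativize individual quantifiers to Û, replace each arithmetic relation P by P̂, let set variables range over locations, and replace x ∈ Z by Ê(x, Z). Put

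  γ_ξ = (∃x. Û(x)) ∧ ¬Û(nil) ∧ ¬ξ°.

Then ξ is false iff some fixpoint model satisfies γ_ξ and codes every subset of Û. Indeed, in such a model the translated set quantifiers have their full meaning, so Û is a model of D ∧ ¬ξ. Conversely, if ξ is false, take the locations ℕ ⊔ 𝒫(ℕ) ⊔ {nil}, with Û = ℕ and Ê the membership relation.

For each family, we give a triple that fails in exactly these models.

- *Family 1.* Use the precondition γ_ξ ∧ all. On a heap with domain Û, the formula true ∗ χ fails iff every subset of Û is coded.
- *Families 2 and 3.* Use the precondition γ_ξ ∧ emp. On the empty heap, either postcondition fails iff no heap satisfies χ. Since nil ∉ Û, this means that every subset of Û is coded.
- *Family 4.* Use {γ_ξ ∧ all} g() {¬all}. Every split of the initial heap h is a match. The split with h₀ empty forces h ⊆ h′, so the postcondition fails iff h′ = h. The result h is possible iff every subheap of h satisfies ¬χ, that is, iff every subset of Û is coded.

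Thus true second-order arithmetic reduces to FO-validity in each family. The claim follows from Tarski's undefinability theorem. ∎

### A.2 Proof of Proposition 2.2

Given a two-counter machine, introduce an FL predicate Q_i(m, n, y) for each instruction i.

- An increment of the first counter has a body Q_j(m+1, n, y).
- A test-and-decrement of the first counter has a body ite(m = 0: Q_j(m, n, y), Q_k(m−1, n, y)).
- The second counter is treated symmetrically.
- The halting instruction has the body f(y) = f(y), for a field f.

In every model of Presburger arithmetic, the atoms reachable from Q₀(0, 0, y) follow the actual run of the machine. So the least support of this atom is {y} if the machine halts, and is empty otherwise. Hence

  {⟨nil = nil⟩} skip {⟨¬(y ∈ Sp(Q₀(0, 0, y)))⟩}

is valid with least supports iff the machine does not halt. ∎

## Appendix B. Details for Section 4

Fix a Henkin model N = (M, 𝓗, v, J). Closure under unions and definable restrictions gives the following fact.

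  If h = h₁ ⊎ h₂ and two of these three heaps lie in 𝓗, then so does the third.  (2)

### B.1 Extending the Frame Logic Interpretation

**Lemma B.1.** *The interpretation v extends to a local interpretation on all heaps.*

*Proof.* Fix a heap h. Call p ∈ 𝓗 a *witness* for an atom a at h if p =_X h, where X = S_p(a). We define v_h in three stages.

*Witnessed atoms.* Put v_h(a) = v_p(a) for a witness p. To see that this is well defined, let q be another witness, and put X = S_p(a) and Y = S_q(a). Since X is definable, the heap m = p|X ⊎ q|(Loc ∖ X) lies in 𝓗. Clearly m =_X p. Also m =_Y q, because p and q both agree with h on X ∩ Y. Locality in N gives v_p(a) = v_m(a) = v_q(a).

The set S_p(a) contains rd_p(ρ_a), and it contains S_p(b) for every b ∈ use_p(ρ_a). So use_h(ρ_a) = use_p(ρ_a) by Lemma 3.1, and p is a witness for each of these atoms. By the same lemma, the equation for a holds at h because it holds at p.

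*Grounded atoms.* The *grounded* atoms form the least set that contains the witnessed atoms, and that contains a whenever it includes use_h(ρ_a). On unwitnessed grounded atoms, define v_h by their equations, using transfinite recursion on the stage at which they enter this set.

*Remaining atoms.* Give every other atom the whole of Loc as its support. The body of each such atom uses an ungrounded atom, so its support equation holds. All supports are now fixed, and the equations for the remaining truth values are monotone. Take their least solution.

Thus v_h solves h. If h ∈ 𝓗, then h is a witness for every atom, so v_h is unchanged.

It remains to prove locality. Suppose h =_X h′ for X = S_h(a). If a is ungrounded at h, then h and h′ have the same field values everywhere. The construction depends only on field values, so v_h = v_{h′}.

If a is grounded at h, use induction on its stage. A witness for a at h is also a witness at h′, which settles the base case. Otherwise, h and h′ agree on rd_h(ρ_a) and on S_h(b) for each b ∈ use_h(ρ_a). By induction, v_h(b) = v_{h′}(b) for these b. Both valuations satisfy the equation for a, so Lemma 3.1 gives v_h(a) = v_{h′}(a). ∎

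### B.2 Mapping Heaps into the Henkin Family

**Lemma B.2.** *For every finite F ⊆ 𝓗 there is a map r_F from all heaps to 𝓗 that fixes each member of F, and such that h = h₁ ⊎ h₂ implies r_F(h) = r_F(h₁) ⊎ r_F(h₂).*

*Proof.* For p, q ∈ F, let

  A_{pq} = { ℓ ∈ dom p ∩ dom q : p(ℓ) = q(ℓ) }.

In particular, A_{pp} = dom p. Membership in these sets partitions Loc into finitely many nonempty definable classes. Choose a location ℓ_C in each class C.

For a heap h, put h^C = p|C if h and some p ∈ F are both defined at ℓ_C and have the same record there. Otherwise let h^C be empty. If both p and q qualify, then C ⊆ A_{pq}, so p|C = q|C. Let r_F(h) be the disjoint union of the heaps h^C. It lies in 𝓗.

Let p ∈ F. Each class lies inside dom p or is disjoint from it, and in both cases p^C = p|C. Hence r_F(p) = p.

Finally, let h = h₁ ⊎ h₂. At ℓ_C, one of h₁ and h₂ is undefined and the other coincides with h. So one of h₁^C and h₂^C is empty and the other is h^C. Taking the union over all classes proves the claim. ∎

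### B.3 Extending the Existential Predicates

We regard each formula as given with a derivation in the grammar of Section 4.2. Let X assign to each existential predicate a set of pairs (ū, h), where h may be any heap. Define ⟦ε⟧^X by recursion on the derivation of ε:

- a tight leaf θ denotes ⟦θ⟧^N;
- existential predicates are read from X;
- the other clauses are the classical ones, over all heaps.

This set is monotone in X. So the operator

  Φ(X)(P) = { (ū, h) : h ∈ ⟦ρ_P(ū)⟧^X }

is monotone. Let Jᵉ be the restriction of J to existential predicates, and let X⁺ be the least X with Jᵉ ∪ Φ(X) ⊆ X.

**Lemma B.3.** *We have Φ(X⁺) = X⁺, and ⟦ε⟧^{X⁺} ∩ 𝓗 = ⟦ε⟧^N for every existential ε.*

*Proof.* Witnesses in 𝓗 remain available among all heaps, so induction gives ⟦ε⟧^N ⊆ ⟦ε⟧^{Jᵉ}. Since J satisfies the equations in N, we get Jᵉ ⊆ Φ(Jᵉ) ⊆ Φ(X⁺). By the Knaster–Tarski theorem, X⁺ = Jᵉ ∪ Φ(X⁺), and hence X⁺ = Φ(X⁺). Monotonicity also gives ⟦ε⟧^N ⊆ ⟦ε⟧^{X⁺}.

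For the other inclusion, call a heap h *good for ε*, under a given store, if there is a finite F₀ ⊆ 𝓗 such that

  r_F(h) ∈ ⟦ε⟧^N for every finite F with F₀ ⊆ F ⊆ 𝓗.

Let K(P) be the set of pairs (ū, h) such that h is good for P(ū). We show by induction that every h ∈ ⟦ε⟧^K is good for ε.

- For a tight leaf, h lies in 𝓗, and we take F₀ = {h}.
- For π, any F₀ works. For a predicate, use the definition of K.
- For ∨ and ∃, use the F₀ of the chosen disjunct or value. For ∧, take the union of the two sets F₀.
- For ε₁ ∘ ε₂, the witnesses h₁ and h₂ are good for ε₁ and ε₂. Take the union of their sets F₀. For every finite F containing it, Lemma B.2 shows that r_F(h₁) and r_F(h₂) are witnesses for r_F(h) in N.

In N, the formulas P(ū) and ρ_P(ū) denote the same set, so Φ(K) ⊆ K. Also Jᵉ ⊆ K, by taking F₀ = {h}. Therefore X⁺ ⊆ K.

Now let h ∈ ⟦ε⟧^{X⁺} ∩ 𝓗. Then h is good for ε. With F = F₀ ∪ {h}, we obtain h = r_F(h) ∈ ⟦ε⟧^N. ∎

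### B.4 Proof of Theorem 4.4

Work over all heaps, with v extended by Lemma B.1. Interpret a tight predicate P by J(P), an existential one by X⁺(P), and a general one by J(P) ∪ Y(P). For now, Y(P) is an arbitrary set of pairs (ū, h) with h ∉ 𝓗. Write ⟦·⟧⁺ for the resulting semantics.

For (c), equation (1) gives h₀ = h|Sp_h(α). Since h ∈ 𝓗, this support is the one computed in N, where it is definable. So h₀ ∈ 𝓗.

We next prove, for every Y and by simultaneous induction on derivations, that

  ⟦θ⟧⁺ = ⟦θ⟧^N,  ⟦ε⟧⁺ = ⟦ε⟧^{X⁺},  ⟦γ⟧⁺ ∩ 𝓗 = ⟦γ⟧^N.

*Tight formulas.* The empty heap and all cells lie in 𝓗, and tight predicates are unchanged. For θ ∧ γ, the first conjunct confines the heap to 𝓗, where γ is unchanged. The cases ∨ and ∃ are immediate. For θ₁ ∘ θ₂, both witnesses lie in 𝓗, so the heap itself lies in 𝓗 by (2).

*Existential formulas.* Tight leaves are covered by the first equality. All other clauses of the two semantics coincide.

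*Guarded formulas.* Let h ∈ 𝓗. The case ε follows from the second equality and Lemma B.3. General predicates and formulas ⟨α⟩ are unchanged at h. Boolean connectives and ∃ are immediate, since M is unchanged. For θ ∘ γ and γ ∘ θ, the witness for θ lies in 𝓗, so the other witness does too, by (2). The induction hypothesis then shows that the two models have the same witnesses. The case ⟨α⟩ ∗ γ is identical, using (c).

Finally, we check the recursive equations. For tight predicates they follow from the first equality and the equations in N. For existential predicates they follow from the second equality and Φ(X⁺) = X⁺. For general predicates, the third equality gives the equations on 𝓗.

To satisfy the equations outside 𝓗, choose Y level by level as a fixpoint of the map that sends Y to the family

  { (ū, h) : h ∉ 𝓗 and h ∈ ⟦ρ_P(ū)⟧⁺ }.

With the lower levels fixed, positivity makes this map monotone, so a fixpoint exists. The resulting structure N⁺ is a fixpoint model and satisfies (a), (b) and (c). ∎

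## Appendix C. Details for Section 5

### C.1 Proof of the Second Claim of Theorem 5.2

An actual call runs the body in a fresh store containing the arguments, and then copies the outputs back. Define approximations as follows. A call of depth 0 blocks, and a call of depth n+1 runs the body using calls of depth n.

At each depth, every command has the following frame property [15]. If it cannot fault from (s, h₀), then it cannot fault from (s, h₀ ⊎ h₁). Moreover, each result from the larger state has the form (s′, h₀′ ⊎ h₁), where (s′, h₀′) is a result from (s, h₀). This follows by induction on the depth and the command. For allocation, a location that is fresh for the larger heap is also fresh for the smaller one.

We show by induction on n that calls of depth n obey their contracts. This is vacuous for n = 0. Assume it for n, and consider a state at which the modular call does not fault. There is a match, so by the frame property the depth-n call does not fault either. Applying the frame property to each match shows that every result of the depth-n call is a permitted modular result.

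Now run a body from a state satisfying its precondition, using calls of depth n. Its triple holds, so no modular fault is reachable. Step by step, each such run is therefore a modular run. Hence it does not fault, and if it terminates it satisfies the postcondition. This proves the claim for n+1.

Every terminating or faulting execution has finite call depth, which completes the proof. ∎

### C.2 Proof of Proposition 5.4

Suppose our procedure does not accept the triple. By Theorem 5.3, some fixpoint model has a refuting run, with heaps h₀, …, hₙ. Extend h₀ by default records to a heap G₀ on all non-nil locations. Obtain G_{i+1} from G_i by performing the same write or initialization, ignoring deallocations. Then h_i ⊆ G_i for every i.

In the VCs of [1], interpret the variables by the run, the initial fields by G₀, and the copies of predicates and supports at step i by v_{G_i}. The recursive equations hold, and the frame axioms follow from locality. By (1), the precondition holds at G₀ with support dom h₀. So the symbolic allocated set at step i denotes dom h_i, and the transformation formula holds.

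If the run faults, the corresponding memory-safety VC is false. Otherwise (1) shows that the postcondition is false at Gₙ or has a support different from dom hₙ, so the final VC is false. This proves the first claim.

The displayed triple holds in every fixpoint model, since y is allocated and the program changes neither the heap nor the variables of α. Our procedure therefore accepts it. To refute the VC of [1], recall its definition

  List(x) := ite(x = nil: true, ∃u: u = next(x). List(u) ∧ x ∉ Sp(List(u))).

Take distinct locations nil, y, ℓ₀, ℓ₁, …, with x = ℓ₀, next(ℓ_i) = ℓ_{i+1} and next(y) = t = nil. Give both copies of List the supports

  S(nil) = ∅, S(y) = {y}, S(ℓ_i) = {y} ∪ { ℓ_j : j ≥ i }.

Make the old copy true everywhere, and the new copy true only at nil and y. All recursive equations hold, and so does the precondition. The frame axiom for the write constrains only the argument nil, where the two copies agree. The postcondition is false, so the VC is not valid under fixpoint semantics. ∎
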